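\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Div}{div}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Prob}{\mathcal{P}(\Sph)}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the alignment limit for mean-field transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the tokens of a deep encoder-only transformer, described as a mean-field particle system on the sphere, when the inverse temperature $\beta$ is large. Bruno, Pasqualotto and Agazzi proved that, on bounded time intervals, the token distribution converges as $\beta\to\infty$ to the solution of a linear transport equation. We give a short proof of this theorem, consisting of Jensen's inequality, one inclusion between spherical caps, and Gronwall's lemma. The proof never estimates a density. The initial measure therefore only needs to have full support, and the same estimate applies directly to $N$ tokens, with $\beta=\beta_N$ diverging at any speed.
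\end{abstract}

\section{Introduction}

In a transformer \cite{vaswani}, self-attention updates each token by a weighted average over the whole context. The sharpness of the weights is set by an inverse temperature $\beta$, which long-context models let grow with the number $N$ of tokens \cite{ssmax,yarn}. If depth is read as time, the tokens form a mean-field particle system \cite{sander,glpr}, and one can ask how this system behaves when $N$ and $\beta$ are both large.

Bruno, Pasqualotto and Agazzi \cite{bpa} describe three timescales in this regime. Their main theorem \cite[Theorem~3.2]{bpa} concerns the first, called the \emph{alignment phase}: as $\beta\to\infty$, the nonlinear equation for the token distribution reduces to a linear transport equation. The limit is easy to guess, since a token should attend only to the neighborhood of the point that maximizes its attention score. The difficulty is to show that there is enough mass near this point at positive times, uniformly in $\beta$, although the interaction kernel becomes singular and the tokens may form clusters.

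\paragraph{Contributions} We observe that this mass bound needs no separate analysis. The limiting flow maps the sphere onto itself, so a flow that is uniformly close to it can only open small holes in the token distribution. The velocity error caused by a hole is at most linear in its radius. The distance between the two flows therefore controls its own growth. This gives the following results.
\begin{enumerate}
\item We prove \cite[Theorem~3.2]{bpa} in full, under weaker hypotheses and with an explicit error bound (Theorem~\ref{thm:main}). The complete argument is Appendix~\ref{app:proof}. Its only background is the method of characteristics at fixed $\beta$, which we recall with proofs in Appendix~\ref{app:useful}.
\item We apply the same bound to empirical measures. This gives convergence of the $N$-token system along every sequence $\beta_N\to\infty$ (Corollary~\ref{cor:tokens}), whereas \cite[Corollary~3.3]{bpa} requires $\beta_N$ to grow slowly enough.
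\end{enumerate}

\paragraph{Related works} The proof in \cite{bpa} propagates regularity. It estimates cumulants of the von Mises--Fisher distribution through Bessel asymptotics and deduces bounds on two derivatives of the velocity field. A continuation argument then controls the maximum, the minimum and the gradient of the density, and the limit is taken by compactness. None of these steps is used here.

The closest work is that of Alcalde, Bungert, Riedl and Roith \cite{abrr}. For invertible $K^\top Q$ and a continuous positive initial density, they obtain the rate $\sqrt{\log(\beta+1)/\beta}$ in $W_2$ \cite[Proposition~6]{abrr}. They combine a stability estimate in Wasserstein space with a quantitative Laplace principle \cite[Lemma~5]{abrr}, which comes from the analysis of consensus-based optimization by Fornasier, Klock and Riedl \cite{fkr}. The idea of bounding the velocity error in terms of the mass of a cap belongs to these works. Our Lemma~\ref{lem:jensen} is a variant of that principle, in which a standard use of Jensen's inequality for Gibbs measures replaces the splitting into near and far regions and removes the auxiliary threshold parameter.

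A Laplace principle takes the mass of a cap as an input. Our main simplification is to obtain this input from a set inclusion, in terms of the very quantity to which Gronwall's lemma is applied. We then need neither a positive density, at time zero or later, nor a stability estimate in Wasserstein space. Our comparison with \cite{abrr} rests on the statements and the outline in its Sections~2 and~4.1; we have not examined its appendix.

Comparing mean-field equations through their characteristics goes back at least to Dobrushin \cite{dobrushin}. Using a uniform transport distance to transfer local information from a limiting solution to its approximation is also known, from mean-field limits with singular forces \cite{hauray,cch}. There it bounds local mass from above, while we need a bound from below. Finally, \cite{bclpr} studies all growth regimes of $\beta_N$ for a single attention layer with a fixed query and random keys.

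\section{Framework and notation}\label{sec:framework}

Fix $d\ge2$ and matrices $Q,K,V\in\R^{d\times d}$. In the model of \cite{sander,glpr,bpa}, the tokens $x_1,\dots,x_N\in\Sph$ solve
\begin{equation}\label{eq:SA}\tag{SA}
\dot x_i(t)=\chi_\beta\big[\mu^{N,\beta}_t\big](x_i(t)),
\qquad
\mu^{N,\beta}_t:=\frac1N\sum_{j=1}^N\delta_{x_j(t)},
\end{equation}
where $P_xy:=y-\langle x,y\rangle x$ and, for a probability measure $\mu\in\Prob$,
\begin{equation}\label{eq:chi}
\chi_\beta[\mu](x):=P_xV\,
\frac{\int y\,e^{\beta\langle Qx,Ky\rangle}\,\mu(dy)}{\int e^{\beta\langle Qx,Ky\rangle}\,\mu(dy)}.
\end{equation}
The corresponding continuity equation is
\begin{equation}\label{eq:pde}
\partial_t\mu^\beta_t+\Div\big(\mu^\beta_t\,\chi_\beta[\mu^\beta_t]\big)=0,
\qquad \mu^\beta_0=\mu_0 .
\end{equation}
For each $\beta>0$ and $\mu_0\in\Prob$, it has a unique global weak solution, and this solution is carried by its characteristics (Lemma~\ref{lem:wellposed}):
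\begin{equation}\label{eq:flow}
\mu^\beta_t=(X^\beta_t)_\#\mu_0,
\qquad
\partial_tX^\beta_t(x)=\chi_\beta[\mu^\beta_t]\big(X^\beta_t(x)\big),
\qquad X^\beta_0(x)=x .
\end{equation}
When $\mu_0$ is an empirical measure, this is \eqref{eq:SA}, with $x_i(t)=X^\beta_t(x_i(0))$.

Distances are Euclidean, $\|\cdot\|$ is the operator norm, and $\sigma$ is the surface measure on $\Sph$. The Wasserstein distances are denoted by $W_1\le W_2\le W_\infty$. Convergence in $\mathcal C([0,T],\Prob)$ means convergence in $W_1$, uniformly in time. On the sphere, $W_1$ is equivalent to the bounded Lipschitz metric used in \cite{bpa}. For $z\in\Sph$ and $r\ge0$, we write
\[
B(z,r):=\{y\in\Sph:|y-z|\le r\},
\qquad
p_\mu(r):=\inf_{z\in\Sph}\mu\big(B(z,r)\big)
\]
for a closed cap and for the least mass that $\mu$ gives to caps of radius $r$.

\section{Main results}

The score $y\mapsto\langle Qx,Ky\rangle$ is maximized on the sphere at $K^\top Qx/|K^\top Qx|$. Formally replacing the weighted mean in \eqref{eq:chi} by this point gives the linear equation
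\begin{equation}\label{eq:limit}
\partial_t\mu^\infty_t+\Div\big(\mu^\infty_t\,\chi_\infty\big)=0,
\qquad \mu^\infty_0=\mu_0,
\qquad
\chi_\infty(x):=P_x\frac{VK^\top Qx}{|K^\top Qx|}.
\end{equation}
Section~\ref{sec:align} justifies this replacement for a fixed initial measure, and Section~\ref{sec:largeN} treats finitely many tokens.

\subsection{The Alignment Phase}\label{sec:align}

We work under two assumptions.

\begin{assumption}\label{ass:matrix}
The matrix $K^\top Q$ is invertible, that is, $\lambda:=\min_{x\in\Sph}|K^\top Qx|>0$.
\end{assumption}

\begin{assumption}\label{ass:support}
The measure $\mu_0$ gives positive mass to every nonempty open subset of $\Sph$.
\end{assumption}

Both follow from the hypotheses of \cite[Theorem~3.2]{bpa}, which are that $Q,K,V$ are invertible and that $\mu_0$ has a Lipschitz density bounded above and away from zero.

Under Assumption~\ref{ass:matrix}, $\chi_\infty$ is a smooth tangent field on $\Sph$. Let $L$ be its Lipschitz constant and $(\Phi_t)_{t\in\R}$ its flow. The unique weak solution of \eqref{eq:limit} is $\mu^\infty_t=(\Phi_t)_\#\mu_0$ (Lemma~\ref{lem:char}).

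Assumption~\ref{ass:support} ensures that $p_{\mu_0}(r)>0$ for all $r>0$. To see this, cover $\Sph$ by finitely many open caps $U_1,\dots,U_M$ of radius $r/2$. If $z\in U_k$, then $U_k\subseteq B(z,r)$, and so
\begin{equation}\label{eq:cover}
p_\mu(r)\ge\min_{k\le M}\mu(U_k)\qquad\text{for every }\mu\in\Prob .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:matrix} hold and set $C:=L+\|V\|$. Let $\mu_0\in\Prob$ and $r>0$ satisfy $p_{\mu_0}(r)>0$. Then, for all $\beta>0$ and $t\ge0$,
\begin{equation}\label{eq:main}
W_\infty(\mu^\beta_t,\mu^\infty_t)
\le\max_{x\in\Sph}\big|X^\beta_t(x)-\Phi_t(x)\big|
\le e^{Ct}\left(r+\sqrt{\frac{2}{\lambda\beta}\log\frac1{p_{\mu_0}(r)}}\right).
\end{equation}
In particular, under Assumptions~\ref{ass:matrix} and~\ref{ass:support} and for every $T>0$, the solutions $\mu^\beta$ of \eqref{eq:pde} converge in $\mathcal C([0,T],\Prob)$, as $\beta\to\infty$, to the solution $\mu^\infty$ of \eqref{eq:limit}.
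\end{theorem}

\begin{proof}[Proof Sketch]
Let $D(t)$ be the largest distance at time $t$ between a trajectory of $X^\beta$ and a trajectory of $\Phi$ that started at most $r$ apart. Every point of the sphere is the endpoint of a trajectory of $\Phi$, so every cap of radius $D(t)$ has $\mu^\beta_t$-mass at least $p_{\mu_0}(r)$. By Jensen's inequality, the two velocity fields then differ by at most $\|V\|(D(t)+\varepsilon)$, where $\varepsilon$ is the square root in \eqref{eq:main}. Gronwall's lemma concludes. Appendix~\ref{app:proof} gives all the details.
\end{proof}

For a density bounded below, we recover the order in $\beta$ found in \cite[Proposition~6]{abrr}, now in $W_\infty$.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:matrix} hold and suppose that $\mu_0\ge\ell\sigma$ for some $\ell>0$. There is a constant $C'$, depending only on $d,\ell,\lambda$, such that
\[
W_\infty(\mu^\beta_t,\mu^\infty_t)\le C'e^{Ct}\sqrt{\frac{\log\beta}{\beta}}
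\qquad\text{for all }\beta\ge2,\ t\ge0 .
\]
\end{corollary}

\begin{proof}
For $r\le1$ we have $p_{\mu_0}(r)\ge c_d\,\ell\,r^{d-1}$, with $c_d>0$ depending only on $d$. Take $r=\beta^{-1/2}$ in \eqref{eq:main}.
\end{proof}

\begin{remark}
Assumption~\ref{ass:support} cannot simply be dropped. Let $d=2$ and $Q=-K=\mathrm{Id}$, let $V$ be the rotation by $\pi/2$, and let $\mu_0=\delta_{x_0}$. Then $\chi_\beta[\delta_x](x)=Vx$ and $\chi_\infty(x)=-Vx$. Hence $\mu^\beta_t=\delta_{e^{tV}x_0}$ for every $\beta$, while $\mu^\infty_t=\delta_{e^{-tV}x_0}$.
\end{remark}

\subsection{Large $N$ convergence}\label{sec:largeN}

The bound \eqref{eq:main} involves the initial measure at the single scale $r$, so it also applies to empirical measures. There is no need to compare \eqref{eq:SA} with its mean-field limit at fixed $\beta$, which is the step that restricts the growth of $\beta_N$ in \cite{bpa}.

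\begin{corollary}\label{cor:tokens}
Let Assumptions~\ref{ass:matrix} and~\ref{ass:support} hold. Suppose that the initial empirical measures $\mu^N_0$ of \eqref{eq:SA} converge weakly to $\mu_0$, as happens almost surely for i.i.d.\ tokens with law $\mu_0$. Then, for every sequence $\beta=\beta_N\to\infty$ and every $T>0$,
\[
\eta_N:=\sup_{t\le T}\max_{i\le N}\big|x_i(t)-\Phi_t(x_i(0))\big|\to0
\qquad\text{and}\qquad
\sup_{t\le T}W_1\big(\mu^{N,\beta_N}_t,\mu^\infty_t\big)\to0 .
\]
\end{corollary}

\begin{proof}
Fix $r>0$. By \eqref{eq:cover} and the portmanteau theorem,
\[
\liminf_{N\to\infty}p_{\mu^N_0}(r)\ge\min_{k\le M}\mu_0(U_k)>0 .
\]
Applying \eqref{eq:main} with initial measure $\mu_0^N$ gives $\limsup_N\eta_N\le re^{CT}$. As $r$ is arbitrary, $\eta_N\to0$. The map $\Phi_t$ is $e^{Lt}$-Lipschitz, so the triangle inequality through $(\Phi_t)_\#\mu^N_0$ yields
\[
\sup_{t\le T}W_1\big(\mu^{N,\beta_N}_t,\mu^\infty_t\big)\le\eta_N+e^{LT}W_1(\mu^N_0,\mu_0)\to0 .\qedhere
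\]
\end{proof}

\section{Conclusions}

The alignment limit depends only on how well the tokens cover the sphere, and this is controlled by the distance between the true flow and the limiting one. A single Gronwall estimate therefore handles smooth densities, singular measures and finite token systems.

The argument has two limitations. It does not give the bounds on the density and its gradient that are obtained along the way in \cite{bpa}. Also, because of the factor $e^{Ct}$, it is informative only up to times of order $\log\beta$, as is the estimate of \cite{abrr}. It says nothing about the later heat and pairing phases described in \cite{bpa}.

\newpage
\appendix

\section{Proofs of the alignment phase}\label{app:proof}

\subsection{A bound on the vector field}

\begin{lemma}\label{lem:jensen}
Let Assumption~\ref{ass:matrix} hold. Suppose that $\mu\in\Prob$ gives mass at least $p>0$ to every cap of radius $R$. Then, for all $\beta>0$ and $x\in\Sph$,
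\[
\big|\chi_\beta[\mu](x)-\chi_\infty(x)\big|\le\|V\|\,(R+\varepsilon),
\qquad\text{where }\ \varepsilon:=\sqrt{\frac2{\lambda\beta}\log\frac1p}.
\]
\end{lemma}

\begin{proof}
Put $z:=K^\top Qx/|K^\top Qx|$ and $b:=\beta|K^\top Qx|/2\ge\lambda\beta/2$. For $y\in\Sph$ we have $\beta\langle Qx,Ky\rangle=2b-b|y-z|^2$. Therefore $\chi_\beta[\mu](x)-\chi_\infty(x)=P_xV(m-z)$, where $m\in\R^d$ is the mean of the probability measure
\[
\nu(dy):=\frac1Z\,e^{-b|y-z|^2}\mu(dy),
\qquad
Z:=\int e^{-b|y-z|^2}\mu(dy).
\]
Restricting the last integral to $B(z,R)$ gives $Z\ge p\,e^{-bR^2}$. The function $y\mapsto e^{b|y-z|^2}$ is convex on $\R^d$, so by Jensen's inequality
\[
e^{b|m-z|^2}\le\int e^{b|y-z|^2}\,\nu(dy)=\frac1Z\le\frac{e^{bR^2}}p .
\]
Taking logarithms, $|m-z|^2\le R^2+b^{-1}\log(1/p)\le(R+\varepsilon)^2$. Since $\|P_x\|\le1$, the claim follows.
\end{proof}

\subsection{Comparison of the flows}

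\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p:=p_{\mu_0}(r)$, let $\varepsilon$ be as in Lemma~\ref{lem:jensen}, and define the continuous function
\[
D(t):=\max\big\{\,|X^\beta_t(x)-\Phi_t(x')|\ :\ x,x'\in\Sph,\ |x-x'|\le r\,\big\}.
\]
For any $z\in\Sph$, taking $x'=\Phi_{-t}(z)$ in this definition shows that
\[
X^\beta_t\big(B(\Phi_{-t}(z),r)\big)\subseteq B\big(z,D(t)\big).
\]
Since $\mu^\beta_t=(X^\beta_t)_\#\mu_0$, every cap of radius $D(t)$ has $\mu^\beta_t$-mass at least $p$. Lemma~\ref{lem:jensen} then gives
\[
\big|\chi_\beta[\mu^\beta_t]-\chi_\infty\big|\le\|V\|\,\big(D(t)+\varepsilon\big)\qquad\text{on }\Sph .
\]
Consequently, whenever $|x-x'|\le r$,
\begin{align*}
\big|\partial_t\big(X^\beta_t(x)-\Phi_t(x')\big)\big|
&\le\big|\big(\chi_\beta[\mu^\beta_t]-\chi_\infty\big)(X^\beta_t(x))\big|
+\big|\chi_\infty(X^\beta_t(x))-\chi_\infty(\Phi_t(x'))\big|\\
&\le\|V\|\,\big(D(t)+\varepsilon\big)+L\,D(t)\ \le\ C\,\big(D(t)+\varepsilon\big).
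\end{align*}
Integrating in time and maximizing over such pairs $(x,x')$, we get
\[
D(t)+\varepsilon\le r+\varepsilon+C\int_0^t\big(D(s)+\varepsilon\big)\,ds .
\]
By Gronwall's lemma, $D(t)+\varepsilon\le(r+\varepsilon)e^{Ct}$. The pairs with $x=x'$ give the second inequality in \eqref{eq:main}. The first holds because $(X^\beta_t,\Phi_t)_\#\mu_0$ is a coupling of $\mu^\beta_t$ and $\mu^\infty_t$.

Under Assumption~\ref{ass:support}, we have $p_{\mu_0}(r)>0$ for every $r>0$ by \eqref{eq:cover}. Thus \eqref{eq:main} gives
\[
\limsup_{\beta\to\infty}\ \sup_{t\le T}W_\infty(\mu^\beta_t,\mu^\infty_t)\le re^{CT},
\]
and letting $r\to0$ completes the proof.
\end{proof}

\section{Useful lemmas}\label{app:useful}

This appendix recalls the classical facts that give meaning to \eqref{eq:pde}, \eqref{eq:flow} and \eqref{eq:limit}; see \cite[Section~8.1]{ags} and \cite{dobrushin}. Here $\beta$ is fixed, and no bound is required to be uniform in $\beta$.

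A curve $\mu\in\mathcal C([0,T],\Prob)$ is a \emph{weak solution} of $\partial_t\mu_t+\Div(\mu_tv_t)=0$ if, for all $f\in C^1([0,T]\times\Sph)$ and $t\le T$,
\begin{equation}\label{eq:weak}
\int f_t\,d\mu_t-\int f_0\,d\mu_0
=\int_0^t\!\!\int\big(\partial_sf_s+\langle\nabla f_s,v_s\rangle\big)\,d\mu_s\,ds .
\end{equation}
Testing only against smooth functions of $x$ gives the same notion, by the product rule and the density of polynomials in $C^1([0,T]\times\Sph)$.

\begin{lemma}\label{lem:char}
Let $v_t$ be a tangent field on $\Sph$ such that $v$ and $D_xv$ are continuous on $[0,T]\times\Sph$, and let $X_t$ be its flow. Then $(X_t)_\#\mu_0$ is the unique weak solution of $\partial_t\mu_t+\Div(\mu_tv_t)=0$ starting from $\mu_0$.
\end{lemma}

\begin{proof}
The push-forward satisfies \eqref{eq:weak} by the chain rule. Conversely, let $\mu$ be a weak solution and let $\varphi\in C^1(\Sph)$. The maps $X_s$ are diffeomorphisms, and $f_s:=\varphi\circ X_s^{-1}$ is $C^1$ in $(s,x)$ and constant along trajectories. For this $f$ the right side of \eqref{eq:weak} vanishes, so $\int\varphi\circ X_t^{-1}\,d\mu_t=\int\varphi\,d\mu_0$. As $\varphi$ is arbitrary, $\mu_t=(X_t)_\#\mu_0$.
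\end{proof}

\begin{lemma}\label{lem:wellposed}
For all $\beta,T>0$ and $\mu_0\in\Prob$, equation \eqref{eq:pde} has a unique weak solution on $[0,T]$, and this solution satisfies \eqref{eq:flow}.
\end{lemma}

\begin{proof}
In the Banach space $\mathcal C(\Sph,\R^d)$, consider the ODE
\[
\dot X=w[X]-\langle X,w[X]\rangle X,
\qquad
w[X](x):=V\,\frac{\int X(y)\,e^{\beta\langle QX(x),KX(y)\rangle}\mu_0(dy)}{\int e^{\beta\langle QX(x),KX(y)\rangle}\mu_0(dy)},
\]
with $X_0(x)=x$. The right side is Lipschitz on bounded sets, so there is a unique maximal solution. Pointwise in $x$,
\[
\partial_t\big(1-|X|^2\big)=-2\langle X,w[X]\rangle\big(1-|X|^2\big).
\]
Hence $|X_t(x)|=1$, and the solution is global. The ODE now reads $\dot X_t=\chi_\beta[(X_t)_\#\mu_0]\circ X_t$, so $(X_t)_\#\mu_0$ solves \eqref{eq:pde} by the chain rule.

Conversely, let $\mu$ be any weak solution of \eqref{eq:pde}. The kernel in \eqref{eq:chi} is smooth and positive, so $v_t:=\chi_\beta[\mu_t]$ satisfies the hypotheses of Lemma~\ref{lem:char}. This gives \eqref{eq:flow}. The flow of $v$ then solves the ODE above, which proves uniqueness.
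\end{proof}

\end{document}
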